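# On maximum depth classifiers and random guessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum depth classifiers attain the optimal Bayes risk in elliptic location shift models, and they are often used as nonparametric rules outside these models. This paper asks whether they are always at least as good as random guessing. In every dimension $d\ge2$, we show that the classifiers based on half-space, simplicial and spatial depth can have misclassification rates arbitrarily close to one, even for two spherical populations with Bayes risk close to zero. Our main result shows that every continuous, affine invariant depth with convex regions and no flat parts is worse than guessing on some pair of normal mixtures. Affine invariance is essential here: a similarity invariant depth with all the other properties is never worse than guessing, and its sample version obeys a distribution free and dimension free error bound. For arbitrary elliptic populations, we show that it is enough to replace depths by their ranks.

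**Keywords and Phrases :** Affine invariance, Bayes risk, data depth, equilibrium measure, Gauss mass transport, misclassification rates, statistically equivalent blocks.

## 1 Introduction : maximum depth and random guessing

A depth function $D(F,x)$ orders the points $x\in R^d$ from the center of a distribution $F$ outwards. Three of the most widely used depths are the following, where $X,X_1,X_2,\ldots$ are independent observations from $F$.

- Half-space depth (Tukey, 1975) is $HD(F,x)=\inf_{\|u\|=1}P(u'X\ge u'x)$.
- Simplicial depth (Liu, 1990) is $SD(F,x)=P\{x\in \mathrm{conv}(X_1,\ldots,X_{d+1})\}$.
- Spatial depth (see e.g., Vardi and Zhang, 2000) is $SPD(F,x)=1-\|E\{(X-x)/\|X-x\|\}\|$.

Let $\mathcal F$ be the class of distributions on $R^d$ with continuous and everywhere positive densities. Consider $J$ populations $F_1,\ldots,F_J\in\mathcal F$ with equal priors. The maximum depth classifier and its misclassification rate are

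$$\mathsf d_D(x)=\arg\max_j D(F_j,x),\qquad \Delta(D)=\frac1J\sum_{j=1}^J F_j\{x:\mathsf d_D(x)\ne j\},$$

where ties are broken by any measurable rule. We write $\Delta_{\mathbf n}$ for the unconditional error rate of a sample version.

Ghosh and Chaudhuri (2005) proved that, for several depths, $\Delta_{\mathbf n}$ converges to the Bayes risk when the populations are unimodal, elliptic and differ only in location. For populations of very different shapes, they reported error rates of about 50% for HD, SD and SPD (their Table 6.3). Dutta and Ghosh (2015) gave further spherical examples where the SPD classifier fails. In one of them the classes occupy alternating shells, and every observation is assigned to the same class. Such examples have motivated more elaborate depth based rules (see e.g., Li, Cuesta-Albertos and Liu, 2012; Lange, Mosler and Mozharovskyi, 2014; Paindaveine and Van Bever, 2015).

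This leaves a basic question about the original rule. Random guessing has error rate $1-1/J$. We call a depth *safe* if $\Delta(D)\le 1-1/J$ for all $J$ and all populations. *Which depth functions are safe?* The nearest neighbor rule has the corresponding property asymptotically (Cover and Hart, 1967), and Bleakley and Ramdas (2026) study when chance can be beaten with one training observation per class. We are not aware of an earlier treatment of this question for data depth.

Section 2 determines the worst case error rates of HD, SD and SPD. Section 3 gives a general impossibility theorem, and Section 4 constructs safe classifiers. All proofs are in the Appendix. Throughout, $\sigma$ denotes the uniform distribution on the unit sphere, and $N_s$ denotes $N(0,s^2I)$.

## 2 Classifiers based on classical depth functions

On the real line, HD, SD and SPD lead to the same classifier, and we will see in Section 4.2 that it is safe. In three dimensions, there is a natural model in which the HD classifier is never better than a coin toss.

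**Theorem 2.1 :** *Let $F_1,F_2\in\mathcal F$ be spherically symmetric about the origin of $R^3$. Define $\psi(r)=HD(F_1,x)-HD(F_2,x)$ for $\|x\|=r$. Then*

$$\Delta(HD)=\frac12+\sum_{(a,b)}\{a|\psi'(a)|+b|\psi'(b)|\},$$

*where the sum is over the maximal intervals on which $\psi>0$, and an endpoint $b=\infty$ contributes zero.*

For example, let $F_1=N(0,4I)$ and let $F_2$ be the standard trivariate Cauchy distribution. Then $\psi(r)=\frac12+\pi^{-1}\arctan r-\Phi(r/2)$. This changes sign once, at $r\approx2.198$, and the theorem gives $\Delta(HD)\approx 62\%$.

The next result shows that the worst case is as bad as it can be.

**Theorem 2.2 :** *For every $d\ge2$ and $\epsilon>0$, there are spherically symmetric $F_1,F_2\in\mathcal F$ with Bayes risk less than $\epsilon$ for which $\Delta(HD)$, $\Delta(SD)$ and $\Delta(SPD)$ all exceed $1-\epsilon$.*

In this theorem, and in the two theorems of the next section, the proofs count only those observations that are *strictly* deeper in a wrong class. So the bounds do not depend on the treatment of ties. By Fatou's lemma, they also hold for $\liminf\Delta_{\mathbf n}$ whenever the empirical depths are pointwise consistent.

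## 3 Classifiers based on general affine invariant depth functions

One may hope to remove this defect by choosing another depth, or by calibrating the depth values within each class. Consider any function $D$ with values in $[0,1]$ that satisfies the following conditions.

**(C1)** $D(AF,Ax)=D(F,x)$ for every invertible affine map $A$, where $AF$ is the image of $F$ under $A$.

**(C2)** The regions $\{x:D(F,x)\ge c\}$ are convex, and $D(F,\cdot)$ is not constant on any nonempty open set.

**(C3)** If $s>0$, and $\mu_k\to\mu$ weakly with supports in a common compact set, then $D(\mu_k*N_s,x)\to D(\mu*N_s,x)$ for almost every $x$.

In this section, $D$ needs to be defined only for normal location mixtures with compactly supported mixing distributions. These have positive densities and finite moments of all orders. For such distributions, the conditions hold for half-space, Mahalanobis, projection and zonoid depth, and for simplicial volume depth with exponent $\delta\ge1$ (see Zuo and Serfling, 2000, and Mosler, 2002, for these notions). They are also inherited by the rank of a depth,

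$$RD(F,x)=F\{y:D(F,y)\le D(F,x)\},$$

which was studied by Liu and Singh (1993). Classifiers of this rank type were considered by Billor, Abebe, Turkmen and Nudurupati (2008).

**Theorem 3.1 :** *Let $d\ge2$, and let $D$ satisfy (C1)-(C3). For every $\epsilon>0$, there are two normal location mixtures with Bayes risk less than $\epsilon$ for which*

$$\Delta(D)>\frac12+\frac1{60(d-1)}-\epsilon .$$

*In particular, no such depth is safe.*

The idea of the proof is as follows. Suppose that two populations are concentrated near the vertices of regular polygons with $p$ and $q>p$ vertices. A thin affine image of the second polygon can be placed so that it covers one vertex of the first, while $q-1$ of its own vertices lie inside the first. If the two boundaries have the same depth, the two class error rates add up to about $1+1/p-1/q$ or more. The difficulty is that the conditions say nothing about the numerical values of $D$. We overcome it by joining the triangle, the square and the pentagon to the circle along three paths that have no finite vertex count in common, and then using the intermediate value theorem.

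The populations in Theorem 3.1 depend on $D$. With three classes in the plane, one example defeats all depths at once, and no continuity is needed.

**Theorem 3.2 :** *Let $\mu$ be uniform on the eight points $(\cos(k\pi/4),\sin(k\pi/4))$. For $j=1,2,3$, let $A_j$ be the map $(x_1,x_2)\mapsto(x_1,2x_2/3)$ followed by rotation through $j\pi/3$, and let $F_j=A_j(\mu*N_s)$. For every $\epsilon>0$ and all sufficiently small $s$, the Bayes risk is less than $\epsilon$, and $\Delta(D)>3/4-\epsilon$ for every $D$ satisfying (C1) and (C2).*

Here random guessing has error rate $2/3$, and the populations differ only by rotations.

## 4 Safe depth based classifiers

For a depth with values in $[0,1]$, define the *overlap* $\tau(D)\le1$ as the supremum over $x$ of the second largest of the numbers $D(F_1,x),\ldots,D(F_J,x)$. Above this level, the depth regions of different classes are disjoint.

### 4.1 Elliptic populations with different scatters and shapes

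Theorem 3.1 shows that ranks do not give safety in general. However, they remove the failures of Section 2 on the whole elliptic family.

**Theorem 4.1 :** *Let $d\ge 2$, and let $F_1,\ldots,F_J\in\mathcal F$ be elliptically symmetric, with arbitrary locations, scatter matrices and radial distributions. Suppose that $D$ satisfies (C1) and (C2) at these distributions. Then*

$$\Delta(RD)\le(1-1/J)\,\tau(RD).$$

*If the populations are affine images of one another, $\Delta(D)$ obeys the same bound.*

The proof rests on Newton's theorem that a thin shell between similar ellipsoids exerts no force in its interior. Theorem 3.2 shows that ellipticity cannot be dropped from the last assertion.

### 4.2 General populations

Imagine peeling a large data cloud by repeatedly choosing a random direction and removing the most extreme observation in that direction. The depth of $x$ is the fraction of the data removed before $x$ leaves the convex hull. The population version of this procedure is as follows.

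**Proposition 4.1 :** *Let $d\ge1$ and $F\in\mathcal F$. Let $T$ be uniform on $(0,1)$, and let $U\sim\sigma$ be independent of $T$. There is a unique decreasing family of compact convex sets $K(t)$, $0<t<1$, such that $F(K(t))=1-t$ and the maximizer of $U'x$ over $x\in K(T)$ has distribution $F$.*

The maximizer is almost surely unique, because a support function is differentiable almost everywhere. This construction is the Gauss mass transport of Bogachev and Kolesnikov (2009), who proved its existence and uniqueness for distributions on a compact convex set. We use it as a tool, and we include a short proof for $\mathcal F$ for completeness. Define the *Gauss depth* by

$$GD(F,x)=\sup\{t:x\in K(t)\}.$$

It differs from the limit of convex hull peeling (Calder and Smart, 2020), whose regions are affine equivariant, and from Monge-Kantorovich depth (Chernozhukov, Galichon, Hallin and Henry, 2017), whose regions need not be convex.

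**Theorem 4.2 :** *GD satisfies (C2) and (C3), and it satisfies (C1) for all similarity transformations. For all $d\ge1$, $J\ge2$ and $F_1,\ldots,F_J\in\mathcal F$,*

$$\Delta(GD)\le(1-1/J)\,\tau(GD).$$

*If the populations are translates of one spherical distribution with a radially nonincreasing density, then $\Delta(GD)$ is the Bayes risk.*

Thus, Theorem 3.1 becomes false if affine invariance is weakened to similarity invariance. It is also false for $d=1$. In that case $GD=2\min\{F(x),1-F(x)\}$, and HD, SD and SPD are fixed increasing functions of GD.

One can still obtain an affine invariant *classifier*. Standardize all populations by the same pooled, affine equivariant scatter matrix, and then use GD. Theorem 4.2 applies to the standardized populations. So this classifier is never worse than guessing, and it is Bayes optimal in the elliptic location shift model of Ghosh and Chaudhuri (2005). It escapes Theorem 3.1 because the depth in one class now depends on the other classes.

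### 4.3 Sample version and its convergence properties

Fix unit vectors $u_1,\ldots,u_M$, *the same for all classes*. Suppose that the $j^{th}$ training sample has size $n_j=Mm_j$ for an integer $m_j$. At step $k$, remove from this sample the $m_j$ remaining observations with the largest projections on $u_k$, and let $a_{jk}$ be the smallest of these $m_j$ projections. Define

$$\kappa_j(x)=\min\{k:u_k'x\ge a_{jk}\},$$

with $\kappa_j(x)=M+1$ if there is no such $k$.

Assign $x$ to the class with the largest $\kappa_j(x)$. If several classes share the largest value $k\le M$, choose among them the one with the largest $a_{jk}$. Resolve any remaining tie by the smallest index. This tie rule also covers observations that lie outside all the data clouds. The sets $\{\kappa_j=k\}$ are unions of statistically equivalent blocks (Tukey, 1947), which have a long history in classification (see e.g., Anderson, 1966).

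**Theorem 4.3 :** *(i) For every $d$, every choice of directions and all $F_1,\ldots,F_J\in\mathcal F$, this classifier satisfies*

$$\Delta_{\mathbf n}\le1-\frac1J+\frac1J\Big(\sum_{j=1}^J\frac M{n_j}\Big)^{1/2}.$$

*(ii) If $u_1,u_2,\ldots$ are drawn independently from $\sigma$ and $M\to\infty$, then almost surely $\kappa_j(x)/M\to GD(F_j,x)$ for almost every $x$. In the spherical location shift model of Theorem 4.2, $\Delta_{\mathbf n}$ converges to the Bayes risk.*

## 5 Concluding remarks

On the line, comparing half-space depths never leads to a rule that is worse than guessing. In higher dimensions, a continuous depth with convex regions and no flat parts can keep this property or affine invariance, but not both. Gauss depth keeps the former, and a common standardization restores the affine invariance of its classifier.

Safety is a minimal requirement, and it does not imply Bayes consistency outside location shift models. We do not claim that the constant in Theorem 3.1 is sharp. Apart from SD and SPD, our negative results do not cover depths with nonconvex regions.

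## Appendix : Proofs

**Proof of Theorem 2.1 :** Write the densities as $f_j(\|x\|)$. For $r\ge0$, a single coordinate has density $g_j(r)=2\pi\int_r^\infty sf_j(s)\,ds$, and $HD(F_j,x)=\int_{\|x\|}^\infty g_j$. Hence $\psi''(r)=2\pi r\{f_1(r)-f_2(r)\}$, so the two densities of $\|X\|$ differ by $2r\psi''(r)$. Since $\psi''=0$ almost everywhere on $\{\psi=0\}$, ties have no effect, and

$$\Delta(HD)=\frac12-\int_{\psi>0}r\psi''(r)\,dr=\frac12-\sum_{(a,b)}\big[r\psi'(r)-\psi(r)\big]_a^b .$$

Now $\psi$ vanishes at all endpoints, including $0$ and $\infty$, and $\psi'(a)\ge0\ge\psi'(b)$. Finally, $r\psi'(r)\to0$ as $r\to\infty$, because each $g_j$ is decreasing and integrable. □

**Lemma 2.1 :** Let $d\ge2$, and let $Z_0,Z_1,Z_2$ be the projections on a fixed plane of three independent observations from $\sigma$. Then $\gamma=P\{Z_0\in\mathrm{conv}(0,Z_1,Z_2)\}\le1/16$.

**Proof of Lemma 2.1 :** For $d=2$ we have $\gamma=0$, so let $d\ge3$. By symmetry, $\mathrm{conv}(\pm Z_0,\pm Z_1,\pm Z_2)$ is a parallelogram with probability $12\gamma$, and otherwise it is a hexagon. So its expected number of edges is $6-24\gamma$.

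Let $H$ be the distance of the line through $Z_1,Z_2$ from the origin, and let $W$ be the projection of $Z_0$ on its normal. Each of the 12 possible edges occurs with probability $\rho=P(|W|<H)$. Thus $\gamma=1/4-\rho/2$, and it is enough to show that $\rho\ge3/8$.

The density of $Z_i$ is proportional to $(1-\|z\|^2)^{(d-4)/2}$. The variable $W$ is independent of $H$, with density proportional to $(1-w^2)^{(d-3)/2}$. We use the change of variables $dz_1dz_2=|s_1-s_2|\,ds_1ds_2\,dh\,d\phi$, where $(h,\phi)$ specifies the line and $s_1,s_2$ are positions on it. It shows that $H$ has density proportional to $(1-h^2)^{d-5/2}$.

A variable on $(0,1)$ with density proportional to $(1-h^2)^{(k-2)/2}$ is distributed as $|G|/(G^2+\chi_k^2)^{1/2}$, where $G$ is standard normal and independent of $\chi_k^2$. Therefore, with all variables independent,

$$\rho=P\{|G|/\chi_{d-1}<|\tilde G|/\chi_{2d-3}\}=(2/\pi)E\Theta,\qquad \Theta=\arctan(\chi_{d-1}/\chi_{2d-3}).$$

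The density of $\Theta$ on $(0,\pi/2)$ is proportional to $g^{d-2}$, where $g(\theta)=\sin\theta\cos^2\theta=(\sin\theta+\sin3\theta)/4$. For $\theta_0=\arctan(1/\sqrt2)<\pi/4$, we have $\cos3\theta_0=-\frac13\cos\theta_0$, and hence

$$g(\theta_0+t)-g(\theta_0-t)=\tfrac23\cos\theta_0\sin^3t\ge0\qquad(0\le t\le\theta_0).$$

So $E\Theta\ge\theta_0$, and $\rho\ge2\theta_0/\pi>0.39$. □

**Proof of Theorem 2.2 :** Let $w=1/N$ for a large integer $N$, and consider the spheres of radii $\lambda^k$, $k=0,\ldots,2N$, about the origin. Let $\mu_1$ spread mass $w$ uniformly on each odd sphere. Let $\mu_2$ do the same on each even sphere, except that the spheres $0$ and $2N$ get mass $w/2$.

Take $x=\lambda^ke$, where $\|e\|=1$ and $1\le k\le2N-1$. The class that owns this sphere has mass $p=(k-1)w/2$ inside it and mass $q=1-p-w$ outside it. The other class has masses $p+w/2$ and $q+w/2$. As $\lambda\to\infty$, the distributions of $V=(X-x)/\|X-x\|$ in the own class and the other class converge weakly to

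$$p\,\delta_{-e}+w\,\xi+q\,\sigma\qquad\text{and}\qquad(p+w/2)\,\delta_{-e}+(q+w/2)\,\sigma. \tag{1}$$

Here $\xi$ is the distribution of $(Y-e)/\|Y-e\|$ for $Y\sim\sigma$, and it has a density with respect to $\sigma$. We call the three components inner, own and outer. We now show that the limiting depth of $x$ is strictly larger in the other class.

*(i)* (**The case of** HD) : For a spherical distribution, the depth of $x$ is $P(e'X\ge\|x\|)$. The two limits are $q/2$ and $q/2+w/4$.

*(ii)* (**The case of** SPD) : The mean of $\xi$ is $-\beta e$, where $\beta=E\|Y-e\|/2$. Since $\|Y-e\|+\|Y+e\|>2$ almost surely, $\beta>1/2$. The two limits are $1-p-\beta w$ and $1-p-w/2$.

*(iii)* (**The case of** SD) : The depth is $P\{0\in\mathrm{conv}(V_1,\ldots,V_{d+1})\}$. Under either distribution in (1), almost surely no $d$ of the vectors have $0$ in their convex hull. So the event has a null boundary, and the limits can be computed from (1).

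If two vectors are inner, the event has probability zero. Otherwise, the vectors almost surely satisfy a linear relation that is unique up to scale, and the event says that all its coefficients have the same sign. We randomize the signs of the outer vectors, as in Wendel (1962). If all vectors are outer, this gives probability $2^{-d}$.

If $m\ge1$ vectors are not outer, it gives $2^{m-1-d}$ times the probability that their $m$ coefficients have the same sign. To find the latter, project on the $(m-1)$-dimensional space orthogonal to the outer vectors. The signs agree exactly when the projection of $e$ lies in the convex hull of the projections of the $m$ underlying points, which are $0$ for an inner vector and $Y$ for an own vector. By rotation invariance, $e$ may be replaced by an independent observation from $\sigma$. So this probability is

- $1$ if $m=1$;
- $1/4$ for one inner and one own vector;
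- $1/3$ for two own vectors;
- $\gamma$ for one inner and two own vectors.

All remaining cases have at least three own vectors. Hence $2^d$ times the limiting depth in the own class is

$$q^{d+1}+(d+1)q^d(1-q)+d(d+1)q^{d-1}\Big(\frac{pw}2+\frac{w^2}3\Big)+2d(d^2-1)q^{d-2}pw^2\gamma+O(w^3).$$

For the other class it is $\varphi(q+w/2)$, where $\varphi(q)=q^{d+1}+(d+1)q^d(1-q)$. Note that

$$\varphi'(q)=d(d+1)q^{d-1}(1-q),\qquad\varphi''(q)=d(d+1)q^{d-2}\{(d-1)(1-q)-q\}.$$

Substitute $p=1-q-w$. The terms of order $w$ cancel, and the value for the other class exceeds that for the own class by

$$d(d+1)q^{d-2}w^2\Big\{(d-1)(1-q)\Big(\frac18-2\gamma\Big)+\frac q{24}\Big\}+O(w^3),$$

uniformly in $q$. By Lemma 2.1, this is positive for all $q\ge\epsilon/2$ once $w$ is small enough.

Fix such a $w<\epsilon/4$, and then take $\lambda$ large. All three strict inequalities now hold on every sphere with $1\le k\le 2N-1$ and $q\ge\epsilon/2$. These spheres carry mass at least $1-\epsilon/2-2w>1-\epsilon$ in each class.

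Finally, put $F_j=\mu_j*N_s$. Since $\mu_j$ gives no mass to hyperplanes, each of the three depths satisfies $D(\mu_j*N_s,x_s)\to D(\mu_j,x)$ when $s\to0$ and $x_s\to x$. By Fatou's lemma, the error rates exceed $1-\epsilon$ for small $s$. The Bayes risk tends to zero, because $\mu_1$ and $\mu_2$ have disjoint compact supports. □

**Lemma 3.1 :** Assume (C1) and (C2), and let $F$ be invariant under a compact group $\Gamma$ of orthogonal maps. If $C$ is a compact subset of the interior of $\mathrm{conv}(\Gamma x)$, then $\inf_{y\in C}D(F,y)>D(F,x)$.

**Proof of Lemma 3.1 :** Let $c=D(F,x)$. By invariance and convexity, $D(F,\cdot)\ge c$ on $\mathrm{conv}(\Gamma x)$. Suppose that an interior point $y$ lies outside the convex set $\{D(F,\cdot)>c\}$. Then so does an open half-space with $y$ on its boundary. The depth equals $c$ on the intersection of this half-space with the interior of $\mathrm{conv}(\Gamma x)$, which contradicts (C2). So all interior points have depth greater than $c$. The set $C$ lies in the convex hull of finitely many of them, and the result follows. □

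**Some general observations regarding Theorem 3.1 :** Identify $R^2$ with the complex plane, and let $\nu_n$ be uniform on the $n$-th roots of unity. Take the equal mixture of $\nu_n$ and its rotation through $\theta$. As $\theta$ runs from $0$ to $\pi/n$, this is a path from $\nu_n$ to $\nu_{2n}$. For $\theta>0$, the mixture is uniform on $2n$ points that form one orbit of a dihedral group.

For $p\in\{3,4,5\}$, concatenate these paths for $n=p,2p,4p,\ldots$, and end with the uniform distribution on the circle. Then take the product with the uniform distribution on the $d-1$ vertices of a regular simplex centered at the origin of $R^{d-2}$. (This factor is absent if $d=2$.) We obtain three weakly continuous paths $\mu_{p,t}$, $0\le t\le1$, with a common endpoint at $t=1$.

Every $\mu$ on these paths is invariant under a compact orthogonal group that acts transitively on its support. In particular, its support lies on a sphere about the origin. Let $Q(\mu)$ be the convex hull of the support, and let $Q^\circ(\mu)$ be its interior. The sets $Q(\mu)$ vary continuously in the Hausdorff metric, and they all contain a ball of some fixed radius $r>0$ about the origin.

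Let $a(\mu)$ be the mass of one support point. On the $p^{th}$ path, it is either $0$ or of the form $1/\{2^kp(d-1)\}$. Therefore,

$$|a(\mu_{p,0})-a(\mu_{q,t})|\ge\frac{1/5-1/6}{d-1}=\frac1{30(d-1)}\qquad(p\ne q,\ 0\le t\le1). \tag{2}$$

**Lemma 3.2 :** Let $\mu,\nu$ lie on these paths, with $a(\mu)\ne a(\nu)$, and let $\epsilon>0$. There is an invertible affine map $A$ such that $\mu$ and $A\nu$ have disjoint supports and

$$\mu\{AQ^\circ(\nu)\}+\nu\{A^{-1}Q^\circ(\mu)\}>1+|a(\mu)-a(\nu)|-\epsilon .$$

**Proof of Lemma 3.2 :** The statement is symmetric in $\mu$ and $\nu$, so assume that $a(\mu)>a(\nu)$. Then $\mu$ has finite support. Choose support points $v$ of $\mu$ and $z$ of $\nu$. Put $y=(1-\delta)z\in Q^\circ(\nu)$ and $\ell(x)=z'(y-x)$. Since $z$ is the only maximizer of $z'x$ on the support of $\nu$, we can fix $\delta>0$ so small that $\nu\{\ell>0\}>1-a(\nu)-\epsilon$.

Take $\alpha>0$ with $\alpha\ell<1$ on $Q(\nu)$, and define

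$$A_bx=\{1-\alpha\ell(x)\}\,v+b(x-y).$$

This map is invertible for all small $b>0$. Since $A_by=v$, we have $\mu\{A_bQ^\circ(\nu)\}\ge a(\mu)$. If $x\in Q(\nu)$ and $\ell(x)>0$, then $A_0x\in Q^\circ(\mu)$. So Fatou's lemma gives $\liminf_{b\to0}\nu\{A_b^{-1}Q^\circ(\mu)\}\ge\nu\{\ell>0\}$, which proves the inequality for small $b$.

The set $A_0Q(\nu)$ lies on the ray through $v$. So, for small $b$, $v$ is the only support point of $\mu$ in $A_bQ(\nu)$. It is an interior point of this set, while $A_b\nu$ is supported on the boundary. Hence the supports are disjoint. □

**Proof of Theorem 3.1 :** Fix an integer $k\ge3$, and put $s=k^{-2}$. For $\mu$ on the three paths, define

$$I(\mu,\rho)=\inf_{x\in\rho Q(\mu)}D(\mu*N_s,x),\qquad L_k(\mu)=k\int_{1-2/k}^{1-1/k}I(\mu,\rho)\,d\rho .$$

Since $I(\mu,\cdot)$ is nonincreasing,

$$D(\mu*N_s,x)\ge L_k(\mu)\quad\text{for }x\in(1-2/k)Q(\mu). \tag{3}$$

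Let $\Gamma$ be the group of $\mu$, and let $h\ge r$ be the support function of $Q(\mu)$ on the unit sphere. If $x$ is at distance less than $r/k$ from the support of $\mu$, then the support function of $\mathrm{conv}(\Gamma x)$ exceeds $h-r/k\ge(1-1/k)h$. Lemma 3.1 with $C=(1-1/k)Q(\mu)$ gives

$$D(\mu*N_s,x)<L_k(\mu)\quad\text{if }\ \mathrm{dist}(x,\mathrm{supp}\,\mu)<r/k. \tag{4}$$

*Continuity of $L_k$.* Let $\mu_i\to\mu$ along a path, and let $G$ be the dense set of points at which the convergence in (C3) holds. Take $0<\rho_1<\rho<\rho_2$.

Some finite subset of $G\cap\rho_2Q(\mu)$ has a convex hull that contains $\rho Q(\mu_i)$ for all large $i$. By (C2), this gives $\liminf_i I(\mu_i,\rho)\ge I(\mu,\rho_2)$. Similarly, some finite subset of $G\cap\rho Q^\circ(\mu)$ has a convex hull that contains $\rho_1Q(\mu)$. This subset lies in $\rho Q(\mu_i)$ for large $i$, which gives $\limsup_i I(\mu_i,\rho)\le I(\mu,\rho_1)$.

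So $I(\mu_i,\rho)\to I(\mu,\rho)$ for all but countably many $\rho$. By dominated convergence, $L_k$ is continuous along each path.

*Matching the levels.* Two of the three numbers $L_k(\mu_{p,0})$ lie weakly on the same side of the value of $L_k$ at the common endpoint. The path that starts from the farther of these two values must pass through the nearer one. Hence there are $p\ne q$ and $t_k$ with

$$L_k(\mu_{p,0})=L_k(\mu_{q,t_k}). \tag{5}$$

Let $k\to\infty$ along a subsequence on which $p$ and $q$ are constant and $t_k\to t$. Write $\mu=\mu_{p,0}$, $\nu^{(k)}=\mu_{q,t_k}$ and $\nu=\mu_{q,t}$.

*The two populations.* Take the map $A$ given by Lemma 3.2 for $\mu$ and $\nu$, and put

$$F_1=\mu*N_s,\qquad F_2=A(\nu^{(k)}*N_s).$$

By (C1) and (3)-(5), a point of $A\{(1-2/k)Q(\nu^{(k)})\}$ that is within $r/k$ of the support of $\mu$ is strictly deeper in $F_2$ than in $F_1$. Since $s=k^{-2}$, an observation from $F_1$ is this close to the support with probability tending to one. Also, every compact subset of $Q^\circ(\nu)$ lies in $(1-2/k)Q(\nu^{(k)})$ for large $k$. By weak convergence, the lower limit of the error rate in the first class is therefore at least $\mu\{AQ^\circ(\nu)\}$.

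The same argument gives the bound $\nu\{A^{-1}Q^\circ(\mu)\}$ in the second class. By Lemma 3.2 and (2),

$$\liminf_k\,2\Delta(D)>1+\frac1{30(d-1)}-\epsilon .$$

The Bayes risk tends to zero, because the weak limits $\mu$ and $A\nu$ have disjoint compact supports. □

**Proof of Theorem 3.2 :** The interior of the octagon spanned by the support of $\mu$ is $\{g<1\}$, where

$$g(x)=\max(|x_1|,|x_2|)+(\sqrt2-1)\min(|x_1|,|x_2|).$$

The map $A_2^{-1}A_1$ sends the vertices $(0,1)$ and $(1,1)/\sqrt2$ to

$$\Big(\frac1{\sqrt3},\frac12\Big)\qquad\text{and}\qquad\frac1{\sqrt2}\Big(\frac12+\frac1{\sqrt3},\ \frac12-\frac{3\sqrt3}4\Big).$$

At these points $g$ equals $0.784\ldots$ and $0.995\ldots$, respectively. By symmetry, for each $j$ and each of the six vertices $v\ne(\pm1,0)$, there is an $i\ne j$ such that $A_i^{-1}A_jv$ is interior to the octagon.

Let $\Gamma$ be the symmetry group of the octagon. For all $x$ in a neighborhood of $v$, which depends on neither $D$ nor $s$, the point $A_i^{-1}A_jx$ is interior to $\mathrm{conv}(\Gamma x)$. Lemma 3.1 and (C1) then give $D(F_i,A_jx)>D(F_j,A_jx)$. As $s\to0$, these six neighborhoods carry mass at least $3/4-o(1)$ under $\mu*N_s$. The 24 support points of the measures $A_j\mu$ are distinct, so the Bayes risk tends to zero. □

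**Lemma 4.1 :** Let $K_j(t)=\{x:D(F_j,x)\ge t\}$. Suppose that $F_j=\int_0^1\omega_{j,t}\,dt$, where $\omega_{j,t}$ is a probability measure on $K_j(t)$. Suppose also that, for every $t\in(0,1)$, there is a probability measure $\omega_t$ on $\bigcup_jK_j(t)$ whose restriction to each $K_j(t)$ is at most $\omega_{j,t}$. Then $\Delta(D)\le(1-1/J)\tau(D)$.

**Proof of Lemma 4.1 :** Let $C_j=\{\mathsf d_D=j\}$. A point of $C_j$ that lies in some $K_i(t)$ must lie in $K_j(t)$. Therefore,

$$\sum_j\omega_{j,t}(C_j)\ge\sum_j\omega_t\{C_j\cap K_j(t)\}=1 .$$

For $t>\tau=\tau(D)$, we have $K_j(t)\subset C_j$, and the left side equals $J$. Integrating over $t$ gives $J\{1-\Delta(D)\}\ge\tau+J(1-\tau)$, which is the claim. □

**Proof of Theorem 4.1 :** Let $\omega(E)$ be the equilibrium probability measure of a compact set $E$, for the logarithmic kernel if $d=2$ and for the Newtonian kernel if $d\ge3$. We use two classical facts (see e.g., Landkof, 1972; Ransford, 1995).

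(a) If $E$ is an affine image of the unit ball, then $\omega(E)$ is the corresponding image of $\sigma$. Indeed, by Newton's theorem this image has constant potential on $E$.

(b) If $E$ is a solid ellipsoid and $E'\supset E$ is compact, then the restriction of $\omega(E')$ to $E$ is at most $\omega(E)$. For $d=2$, this is the monotonicity of harmonic measure from infinity. For $d\ge3$, the unnormalized equilibrium measure of $E$ is the balayage of that of $E'$ onto $E$, so it dominates the restriction of the latter to $E$. Normalization preserves the inequality, since $\mathrm{cap}(E)\le\mathrm{cap}(E')$.

Write $F_j=A_jG_j$, with $A_j$ affine and $G_j$ spherical about the origin. By Lemma 3.1, $D(G_j,\cdot)$ is a strictly decreasing function of the norm. Hence

$$RD(F_j,x)=G_j\{y:\|y\|\ge\|A_j^{-1}x\|\}.$$

The regions $K_j(t)$ of $RD$ are solid ellipsoids. Conditioning on the radius and using (a), we get $F_j=\int_0^1\omega(K_j(t))\,dt$. By (b), Lemma 4.1 applies with $\omega_t=\omega(\bigcup_jK_j(t))$.

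If the populations are affine images of one another, we can take all the $G_j$ equal. Then $D$ and $RD$ both select a class that minimizes $\|A_j^{-1}x\|$, so they define the same classifier. □

**Proof of Proposition 4.1 :** Call a probability measure on $[0,1]\times S^{d-1}\times R^d$ *ordered* if any two of its support points $(t,u,x)$ and $(\tilde t,\tilde u,\tilde x)$ with $t<\tilde t$ satisfy $u'\tilde x\le u'x$. Weak limits of ordered measures are ordered, because their support points are limits of support points. This device follows McCann (1995).

*Existence.* Apply the procedure of Section 4.3 to a sample from $F$, with independent directions from $\sigma$. Attach the triple $(k/M,u_k,x)$ to each observation $x$ removed at step $k$. The empirical distribution of these triples is ordered. By the strong law, as $M\to\infty$, its marginals converge almost surely to the distribution of $(T,U)$ and to $F$. By tightness, there is an ordered measure $\Pi$ with these marginals. Let $(T,U,X)\sim\Pi$.

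Let $K(t)$ be the closed convex hull of the points $\tilde x$ that occur in the support of $\Pi$ with times $\tilde t>t$. Almost surely, $T>t$ implies $X\in K(t)$. On the other hand, $T\le t$ implies $K(t)\subset\{y:U'y\le U'X\}$, so that $X$ is not interior to $K(t)$. Boundaries of convex sets are null, and hence $F(K(t))=1-t$.

Two nested closed convex sets with the same positive $F$-measure coincide. So $K(t)=\bigcap_{s<t}K(s)$. It follows that, almost surely, $X$ belongs to $K(T)$ and maximizes $U'y$ there. In particular, for almost every $t$, the support function of $K(t)$ is finite in almost every direction. By convexity and monotonicity, every $K(t)$ is compact.

*Uniqueness.* As in Bogachev and Kolesnikov (2009), we compare boundary points that have a common normal. Let $K_1,K_2$ be two families as in the statement. Denote their depths by $D_1,D_2$, their support functions by $h_1(t,u),h_2(t,u)$, and their maximizers by $X_1,X_2$. Since $F(K_i(t))=1-t$, we have $K_i(t)=\{D_i\ge t\}$ and $D_i(X_i)=T$ almost surely. Fix $0<\lambda<1$, and put

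$$B=\{D_1<\lambda D_2\},\qquad \alpha=P\{h_1(\lambda T,U)<h_2(T,U)\}.$$

On the event defining $\alpha$, we have $X_2\notin K_1(\lambda T)$, and so $X_2\in B$. Thus $\alpha\le F(B)$.

If $X_1\in B$, then $X_1\in K_2(r)$ for some rational $r\in(T/\lambda,1)$, and almost surely $X_1$ is interior to that set. Therefore,

$$F(B)\le P\{T<\lambda,\ h_1(T,U)<h_2(T/\lambda,U)\}=\lambda\alpha .$$

So $F(B)=0$. Letting $\lambda\to1$ and using symmetry, we get $D_1=D_2$ almost everywhere. Hence $K_1(t)=K_2(t)$ for all $t$. □

**Lemma 4.2 :** Let $\Pi_n$ be ordered measures whose marginals converge weakly to the distribution of $(T,U)$ and to $F\in\mathcal F$. Suppose that the functions $D_n$ have the following properties for every $t\in(0,1)$.

(a) $D_n(x)\ge t$ if $x$ is interior to the convex hull of the points that occur in the support of $\Pi_n$ with times greater than $t$.

(b) $D_n(x)\le t$ if $u'x>u'y$ for some support point $(\tilde t,u,y)$ of $\Pi_n$ with $\tilde t<t$.

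Then $D_n(x)\to GD(F,x)$ for every $x$ outside the null set $\bigcup_{t\text{ rational}}\partial K(t)$.

**Proof of Lemma 4.2 :** Passing to subsequences, we may assume that $\Pi_n\to\Pi$. By the preceding proof, $\Pi$ generates the unique family $K(t)$.

Suppose that $x$ is interior to $K(t)$. Then it is interior to the convex hull of finitely many points that occur in the support of $\Pi$ with times greater than $t$. These are limits of support points of $\Pi_n$, so (a) gives $D_n(x)\ge t$ for large $n$.

Suppose that $x\notin K(t)$. Then $x\notin K(s)$ for some $s<t$, and an open set of directions strictly separates $x$ from $K(s)$. Hence the open set $\{(\tilde t,u,y):\tilde t<t,\ u'x>u'y\}$ has positive $\Pi$-measure. It meets the support of $\Pi_n$ for large $n$, so (b) gives $D_n(x)\le t$.

The result follows by applying these two statements to all rational $t$. □

**Proof of Theorem 4.2 :** Similarity invariance follows from the uniqueness in Proposition 4.1 and the orthogonal invariance of $\sigma$. The regions of GD are convex. Its level sets are null, because $GD(F,X)$ is uniform for $X\sim F$. This gives (C2).

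If $F_n\to F$ weakly in $\mathcal F$, let $\Pi_n$ be the joint distribution of $T$, $U$ and the maximizer for $F_n$. It is ordered, and $D_n=GD(F_n,\cdot)$ satisfies the conditions of Lemma 4.2. This gives (C3).

For the error bound, let $\omega_{j,t}$ be the distribution of the maximizer of $U'x$ over $K_j(t)$. Let $\omega_t$ be the distribution of the maximizer over $\bigcup_jK_j(t)$. All these maximizers are almost surely unique. If the maximizer over the union lies in $K_j(t)$, it is also the maximizer over $K_j(t)$. So Lemma 4.1 applies.

Finally, let $F_j$ be the distribution of $\theta_j+Y$, with $Y$ spherical. By uniqueness, the sets $K_j(t)$ are balls about $\theta_j$, and $GD(F_j,x)=P(\|Y\|\ge\|x-\theta_j\|)$. The classifier therefore selects a nearest center. This is a Bayes rule when the density of $Y$ is radially nonincreasing. □

**Proof of Theorem 4.3 :** *(i)* Fix $k\le M$, and let $j$ be the smallest index that maximizes $a_{jk}$. If $\kappa_j(x)=k$, then $u_k'x\ge a_{jk}\ge a_{ik}$, so $\kappa_i(x)\le k$ for all $i$. By the tie rule, $x$ is assigned to class $j$. Writing $W_{jk}=F_j\{\kappa_j=k\}$, we obtain

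$$J(1-\Delta_{\mathbf n})\ \ge\ \sum_{k=1}^ME\min_jW_{jk}\ \ge\ 1-\frac1M\sum_{k=1}^M\Big\{\sum_{j=1}^JE(MW_{jk}-1)^2\Big\}^{1/2}.$$

Tukey (1947) proved the following. Suppose that blocks are cut off one at a time from a sample of size $n$, each at the remaining observation that maximizes a prescribed function with a continuous distribution. Then the probability contents of the $n+1$ blocks are uniformly distributed on the simplex.

Our $k$-th step consists of $m_j$ such cuts. So $W_{jk}$ has the Beta$(m_j,n_j+1-m_j)$ distribution, and

$$E(MW_{jk}-1)^2=\frac{n_j(M-1)+2}{(n_j+1)(n_j+2)}\le\frac M{n_j}.$$

This proves the bound.

*(ii)* The empirical measures of triples in the proof of Proposition 4.1, together with $D_n=\kappa_j/M$, almost surely satisfy the conditions of Lemma 4.2. This gives the convergence of the depths. So, for almost every $x$, the selected class eventually maximizes $GD(F_j,x)$. In the spherical location shift model every such class is a Bayes decision, and the last assertion follows by dominated convergence. □
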